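# Nearly Tight Bounds on the Least Squares Error of the Best Low-bitwidth Cholesky Factor for RANDSVD Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known round-off estimates for the Cholesky-based least squares (LS) detector grow as $u\kappa^2$, where $u$ is the unit round-off and $\kappa$ is the condition number of the channel. We find the smallest error that any floating point Cholesky factor can give when the detector is applied exactly. For RANDSVD channels with $N$ users and exponentially distributed singular values, it is $u\kappa^{2N/(2N-1)}$ up to a power of $\ln(N\kappa)$. This holds with any fixed probability below one, provided that $\kappa$ exceeds such a power and the error is below $N^{-1/2}$ by such a power. In the same setting, no algorithm that starts from the rounded Gram matrix has an exponent of $\kappa$ below 2. Column-dependent bitwidths lower the exponent to $2(N+1)/(3N)$ at a given average bitwidth, and no encoding of the Gram matrix has a smaller one.

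## I. Introduction

Linear detection in a massive MIMO receiver is commonly based on the Cholesky factor of the channel Gram matrix. Shorter words make this factor cheaper to store and to use, so the designer needs to know how many bits a given accuracy requires.

Osinsky, Bychkov, Trefilov, Lyashev and Ivanov [1] approached this question with a probabilistic error estimate for the standard algorithm on RANDSVD channels. Their estimate is quadratic in the condition number, so each doubling of the condition number costs two mantissa bits.

An upper bound for one algorithm does not show whether these bits are needed. The loss could come from the algorithm, from rounding the Gram matrix, or from the format of the factor. We separate these causes by lower bounds and a matching construction.

### A. Problem definition

Let $H=U\Sigma V^H\in\mathbb C^{M\times N}$, $M\ge N\ge2$, be a RANDSVD matrix. Its singular values $\sigma_1\ge\dots\ge\sigma_N>0$ are fixed, and its left and right singular vectors are independent and Haar distributed. Put
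$$\lambda_i=\sigma_i^2,\qquad \Lambda=\Sigma^2,\qquad \kappa=\sigma_1/\sigma_N,\qquad A=H^HH=V\Lambda V^H .$$
The singular values are *exponential* if $\sigma_i=\sigma_1\kappa^{-(i-1)/(N-1)}$. This is the case simulated in [1].

Given $Y=HX$, the detector outputs $TH^HY$, where $T$ approximates $A^{-1}$. For $X$ uniform on the unit sphere, its root mean square error is
$$\operatorname{err}(T)=\|TA-I\|_F/\sqrt N. \tag{1}$$
As in the final estimate of [1], only the error caused by $T\ne A^{-1}$ is counted.

The numbers with $b$ mantissa bits form the set $\mathbb F_b=\{k2^t:\ k,t\in\mathbb Z,\ |k|\le 1/u\}$, where $u=2^{-b-1}$. Any two of its elements with $0<x<x'$ satisfy
$$x\le(1-u)x'. \tag{2}$$

Fix bitwidths $b_1,\dots,b_N$ and let $u_j=2^{-b_j-1}$. A lower triangular matrix $\tilde L$ with positive diagonal is *admissible* if the real and imaginary parts of its $j$-th column lie in $\mathbb F_{b_j}$. We study
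$$\operatorname{err}_{\rm opt}=\inf\left\{\operatorname{err}\big((\tilde L\tilde L^H)^{-1}\big):\ \tilde L\text{ admissible}\right\}.$$
A lower bound on this quantity applies to every algorithm that outputs such a factor without pivoting, whatever its internal precision and cost.

### B. Contribution

Take exponential singular values, equal bitwidths and a fixed failure probability. Let $K$ be a suitable power of $\ln(N\kappa)$. If $\kappa\ge\max(3,K)$ and $u\kappa^{2N/(2N-1)}\le1/(K\sqrt N)$, we prove
$$K^{-1}u\,\kappa^{2N/(2N-1)}\le\operatorname{err}_{\rm opt}\le K\,u\,\kappa^{2N/(2N-1)}. \tag{3}$$
The gap between the two sides contains no power of $N$ or $M$. The result follows from Theorem 1, which covers arbitrary singular values and column bitwidths, with a gap that can then be polynomial in $N$.

Two more lower bounds complete the picture in this setting. Theorem 2 shows that the exponent 2 is unavoidable once the Gram matrix has been rounded entrywise. Theorem 3 shows that a Cholesky factor with column-dependent bitwidths has the best exponent among all encodings of $A$.

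We use no statistical model of round-off and discard no higher-order terms. The factor that attains (3) is obtained from the exact $A$ by solving $N$ closest vector problems, so we do not claim a fast algorithm.

## II. Known results

The classical backward error bound for Cholesky decomposition is [2, Theorem 10.3], and a probabilistic version is given in [3]. Treating round-offs as independent Gaussian variables, the authors of [1] obtained an average detector error of order at most
$$\frac{\sqrt M}{N}\,u\,\|A\|_F\|A^{-1}\|_F. \tag{4}$$
For exponential singular values this is $\sqrt M\,u\kappa^2$ up to a logarithm. Later work gives approximate error variances for Wishart matrices [4] and chooses precisions adaptively to meet a backward error target [5]. Björck [6] showed that the $u\kappa^2$ term remains in the error bound even when the triangular factor comes from a QR decomposition of $H$. These results concern particular algorithms. We know of no earlier bounds for the best representable factor.

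Rounding several numbers jointly is known to beat rounding to nearest. It has been done with lattices for polynomial coefficients [7] and by rescaling for rank-one matrices [8]. In quantization under a weighted quadratic error, the determinant of the weight governs the high-rate distortion, and unequal bit allocation is optimal [9], [10]. Our construction uses the same principles. The additional difficulty is that the data and the weight are both functions of $A$, and $A$ has no density because its eigenvalues are fixed.

Below, $\|\cdot\|$ is the Euclidean or spectral norm, $\omega_d$ is the volume of the unit ball in $\mathbb R^d$, and $C$ denotes absolute constants that may change from line to line.

## III. Bounds for a single column

In this section $S\in\mathbb C^{n\times n}$ is Hermitian, with fixed eigenvalues $\mu_1\ge\dots\ge\mu_n>0$ and Haar eigenvectors. The first proposition applies the Gaussian smoothing method of Banaszczyk [11] and of Micciancio and Regev [12].

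**Proposition 1.** *Let $\chi\in\{0,1\}$, $d=2n-\chi$ and $0<q<1$. Identify $\mathbb R^d$ with $\mathbb C^n$ if $\chi=0$, and with $\mathbb R\times\mathbb C^{n-1}$ if $\chi=1$. With probability at least $1-q$, for every $y\in\mathbb R^d$ there is $z\in\mathbb Z^d$ such that*
$$\|S^{-1}(z-y)\|\le2\sqrt{d\ln\frac{4n}{q}}\left(\frac{4\mu_1^\chi}{q(\det S)^2}\right)^{1/d}. \tag{5}$$

*Proof.* Write the right-hand side as $t\sqrt d$. On $\mathbb R^d$, let $|x|=\|S^{-1}x\|/t$, let $|\cdot|_*$ be the dual norm, and put
$$\Phi=\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-\pi|z|_*^2}.$$
By Poisson summation, there is $c>0$ such that for all $r>0$ and all $y$,
$$\sum_ze^{-\pi|z-y|^2/r^2}=c\,r^d\sum_ze^{-\pi r^2|z|_*^2}\cos2\pi\langle z,y\rangle .$$
Suppose $\Phi\le1/2$. The sum is then at least $c/2$ for $r=1$ and at most $3c\,2^d/2$ for $r=2$. Comparing the two termwise gives $\exp(\frac{3\pi}{4}\min_z|z-y|^2)\le6^d$, so $\min_z|z-y|\le\sqrt d$. By Markov's inequality it remains to show $\mathbb E\Phi\le q/2$.

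If $\chi=0$, then $|z|_*=t\|Sz\|$. If $\chi=1$, then $|z|_*=t\min_{\tau\in\mathbb R}\|S(z+\mathrm i\tau e_1)\|$, and therefore
$$e^{-\pi|z|_*^2}=t\|Se_1\|\int_{\mathbb R} e^{-\pi t^2\|S(z+\mathrm i\tau e_1)\|^2}d\tau .$$
Let $\xi=t\|\operatorname{diag}(\mu)v\|$, with $v$ uniform on the unit sphere of $\mathbb C^n$. For fixed $x$, the variable $t\|Sx\|$ has the law of $\xi\|x\|$. Using $\|Se_1\|\le\mu_1$ and $\|z+\mathrm i\tau e_1\|^2=\|z\|^2+\tau^2$, we get in both cases
$$\mathbb E\Phi\le\mathbb E\left[(t\mu_1/\xi)^\chi\big(\vartheta(\xi)^d-1\big)\right],\qquad\vartheta(\xi)=\sum_{k\in\mathbb Z}e^{-\pi k^2\xi^2}.$$

Split this expectation at $\xi_0=\sqrt{\ln(4n/q)}>1$. For $\xi\le\xi_0$ we have $\vartheta(\xi)\le1+1/\xi\le2\xi_0/\xi$. The volume of an ellipsoid in polar coordinates gives $\mathbb E\xi^{-2n}=t^{-2n}(\det S)^{-2}$. So this part is at most
$$(2\xi_0/t)^d\mu_1^\chi(\det S)^{-2}=q/4.$$

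For $\xi>\xi_0$ we have $\vartheta(\xi)-1\le3e^{-\pi\xi_0^2}\le3(q/4n)^3\le 1/d$, hence $\vartheta(\xi)^d-1\le6d(q/4n)^3$. Also $\mathbb E(t\mu_1/\xi)\le\mathbb E|v_1|^{-1}\le n$, because $\mathbb P(|v_1|\le x)\le(n-1)x^2$ for $x<1$. So this part is at most $12n^2(q/4n)^3\le q/4$. ∎

The next proposition is the main tool for the lower bound. If $x$ is the first column of the exact Cholesky factor of $S$, then $x_1S^{-1}x=e_1$. We bound the probability that some floating point vector nearly satisfies this equation. Vectors are split as $c=(c_1,c_\perp)$.

**Proposition 2.** *Let $n\ge2$, $d=2n-1$, $\mu_n\le\beta\le\mu_1$ and $u\le\rho\le\beta/(12\mu_1)$. Put $a=Se_1$ and $g=1+\ln(\sqrt d\,\mu_1/\mu_n)$. Consider the event that $\min(a_1,\|a_\perp\|)\ge3\beta$ and some $x\in(\mathbb F_b+\mathrm i\mathbb F_b)^n$ with $x_1>0$ satisfies $\|x_1S^{-1}x-e_1\|\le\rho$. Its probability is at most*
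$$\left(\frac{24g\rho}{u}\right)^d\frac{(\det S)^2}{\beta^{2n}}. \tag{6}$$

*Proof.* The vectors $c=x_1x$ in question lie in an ellipsoid that can be much thinner than the grid, so its volume does not bound their number. We use unitary invariance to show that it bounds their expected number.

*Step 1: a separated set of candidates.* Let $t_0=\mu_n/\sqrt d$ and $\varphi(t)=\max(|t|,t_0)$. In $c=x_1x\in\mathbb R^d$, take every real coordinate of $c_\perp$ of modulus below $t_0$ and truncate it towards zero to a multiple of $ut_0$. This changes $S^{-1}c$ by at most $u$.

On the event, the resulting vector satisfies $\|S^{-1}c-e_1\|\le2\rho$. Hence $\|c-a\|\le\beta/6$, and
$$c_1\ge2\beta,\qquad\|c_\perp\|\ge2\beta,\qquad\|c\|\le2\mu_1 .$$
Let $\mathcal C$ be the nonrandom set of all truncated vectors with these three properties, and let
$$f_r(c)=\mathbb P(\|S^{-1}c-e_1\|\le r).$$
The probability to be estimated is at most $\sum_{c\in\mathcal C}f_{2\rho}(c)$.

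Center at each $c\in\mathcal C$ a box with side $u\beta$ in the first coordinate and side $u\varphi(c_k)$ in each real coordinate $k\ge2$. These boxes have disjoint interiors. Indeed, by (2), distinct values of $c_1$ differ by at least $u\beta$. For the same $c_1$, distinct values $t,t'$ of another coordinate differ by at least $u\max(\varphi(t),\varphi(t'))$. This follows from (2) and from the fact that truncated values are $ut_0$ apart and have modulus at most $(1-u)t_0$.

Every point $c'$ in the box of $c$ satisfies
$$\|c'-c\|\le\tfrac u2\sqrt{\|c\|^2+\mu_n^2}\le u\|c\|,\qquad\|c'_\perp\|\ge\beta,\qquad\varphi(c'_k)\le2\varphi(c_k).$$

*Step 2: moving inside a box.* The unit vectors $c/\|c\|$ and $c'/\|c'\|$ are at distance at most $2u$. Some unitary $R$ with $\|R-I\|\le2u$ maps the first to the second: take an element of $SU(2)$ on a complex plane containing both. Thus $c'=\tau Rc$ with $|\tau-1|\le u$, and
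$$(RSR^H)^{-1}c'-e_1=\tau R(S^{-1}c-e_1)+(\tau R-I)e_1 .$$
If $\|S^{-1}c-e_1\|\le2\rho$, the right-hand side has norm at most $3\rho+3u\le6\rho$. Since $RSR^H$ has the law of $S$, we obtain $f_{2\rho}(c)\le f_{6\rho}(c')$.

Put $\psi(c_\perp)=\prod_{k\ge2}\varphi(c_k)^{-1}$. Averaging over each box and summing gives
$$\sum_{c\in\mathcal C}f_{2\rho}(c)\le\frac{2^{d-1}}{u^d\beta}\int_{\|c_\perp\|\ge\beta}f_{6\rho}(c)\,\psi(c_\perp)\,dc. \tag{7}$$

*Step 3: the integral.* The function $f_{6\rho}$ is invariant under unitary maps of $c_\perp$. So $\psi$ may be replaced by its spherical mean $\bar\psi(\|c_\perp\|)$. This mean is nonincreasing, and hence on the domain of integration it is at most
$$\bar\psi(\beta)\le\frac{1}{\omega_{d-1}\beta^{d-1}}\left(\int_{-\beta}^\beta\frac{dt}{\varphi(t)}\right)^{d-1}\le\frac{(2g)^{d-1}}{\omega_{d-1}\beta^{d-1}}.$$

For fixed $S$, the set $\{c\in\mathbb R^d:\|S^{-1}(c-a)\|\le6\rho\}$ is the central section of an ellipsoid in $\mathbb C^n$ by the real hyperplane with normal $\mathrm ie_1$. Its volume is $\omega_d(6\rho)^d(\det S)^2/\|a\|$. It meets $\{\|c_\perp\|\ge\beta\}$ only if $\|a\|\ge\beta/2$. By Fubini's theorem,
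$$\int_{\|c_\perp\|\ge\beta}f_{6\rho}(c)\,dc\le2\omega_d(6\rho)^d(\det S)^2/\beta .$$
Substituting both estimates into (7) and using $\omega_d\le2\omega_{d-1}$ gives (6). ∎

## IV. More about RANDSVD matrices

**Definition 1.** *Let $s\le N$ be the largest integer such that $\lambda_k\le2\lambda_i$ whenever $|i-k|<s$. Put*
$$\ell=1+N/s+\ln(N\kappa).$$

For exponential singular values $N/s\le\max(1,4\log_2\kappa)$, so $\ell\le C\ln(N\kappa)$. We split $\{1,\dots,N\}$ into $m=\lceil N/s\rceil\le\ell$ consecutive *blocks* of length $s$, the last possibly shorter.

Let $A=LL^H$ be the exact decomposition. Write $A_j=A_{1:j,1:j}$ and $S_j=L_{j:N,j:N}L_{j:N,j:N}^H$. The Schur complement $S_j$ satisfies $S_j^{-1}=(A^{-1})_{j:N,j:N}$, and its law is unitarily invariant. By interlacing, its eigenvalues in decreasing order satisfy
$$\mu_i(S_j)\ge\lambda_{j+i-1}. \tag{8}$$

We need a reverse inequality. It is a version of the rank-revealing property of random rotations [13], and the proof uses Edelman's density argument [14].

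**Proposition 3.** *Let $0<p<1$ and $\theta=C\ell^4/p^2$. With probability at least $1-p$, for all $i$ and $j$,*
$$\mu_i(S_j)\le\theta\lambda_{j+i-1},\qquad\|A_j^{-1}\|\le\theta/\lambda_j. \tag{9}$$

*Proof.* Let $B$ be a $(k+s-1)\times k$ submatrix of $V^H$. It has the law of $G_1(G^HG)^{-1/2}$, where $G$ is an $N\times k$ standard complex Gaussian matrix and $G_1$ consists of its first $k+s-1$ rows. The eigenvalues of $G_1^HG_1$ have density [15]
$$c_{k,s}^{-1}\prod_ix_i^{s-1}e^{-x_i}\prod_{i<j}(x_i-x_j)^2,\qquad c_{k,s}=\prod_{j=1}^kj!\,(j+s-2)!.$$
If $x$ is the smallest one, then $(x_i-x)^2\le x_i^2$, so its density is at most $kx^{s-1}c_{k-1,s+2}/c_{k,s}$. Its distribution function is therefore at most
$$\frac{(k+s-1)!}{(k-1)!}\,\frac{x^s}{s!^2}\le\left(\frac{e^2Nx}{s^2}\right)^s .$$
Since $\mathbb E\|G\|^2\le CN$, we get $\|B^+\|\le CN/(sq)$ with probability at least $1-2q$. Take $q=p/(4m)$ and apply this twice for each block $[j_0,j_1]$. Let $j$ be an index in the block.

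First take rows $j_0-s+1:N$ and columns $j_0:N$. Dropping the other rows of $V^H$ in the formula for $S_{j_0}^{-1}$ and using the Courant–Fischer theorem gives
$$\mu_i(S_j)\le\mu_i(S_{j_0})\le\|B^+\|^2\lambda_{j_0-s+i}\le4\|B^+\|^2\lambda_{j+i-1}.$$
For the first block, use $S_1=A$ instead.

Next take rows $1:\min(N,j_1+s-1)$ and columns $1:j_1$. If the row range is cut at $N$, then $\|B^+\|=1$. In the same way, $\|A_j^{-1}\|\le\|A_{j_1}^{-1}\|\le4\|B^+\|^2/\lambda_j$. ∎

If a vector $x$ is supported on rows $j:N$, then $(A^{-1}x)_{j:N}=S_j^{-1}x_{j:N}$. So (9) implies
$$\|x\|\le\theta\lambda_j\|A^{-1}x\|. \tag{10}$$

## V. Error of the best Cholesky factor

We first reduce the error to separate columns. For a lower triangular $\tilde L$ with positive diagonal, put
$$\tilde A=\tilde L\tilde L^H,\qquad E=\tilde A^{-1}A-I,\qquad F=A^{-1}\tilde A-I.$$
Since $I+F=(I+E)^{-1}$, if one of $\|E\|_F$ and $\|F\|_F$ is at most $1/2$, then the other is at most twice as large.

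**Proposition 4.** *Assume (9).*

*(a) If $\tilde L=L+D$ and $\eta=\|A^{-1}D\Sigma\|_F$, then*
$$\|F\|_F\le\sqrt{2m\theta}\,(1+\theta)\eta+\theta\eta^2.$$

*(b) If $\|E\|_F\le1/2$, then*
$$\sum_j\big\|\tilde L_{jj}S_j^{-1}\tilde L_{j:N,j}-e_1\big\|^2\le24m\theta^2\|E\|_F^2 .$$

*Proof.* For a block $J=[j_0,j_1]$ we have $\|L_{:,J}\|^2\le\|S_{j_0}\|$ and $\|(L^{-1})_{J,:}\|^2\le\|A_{j_1}^{-1}\|$. Summing over blocks shows that $\|L\Sigma^{-1}\|^2$ and $\|\Sigma L^{-1}\|^2$ are at most $2m\theta$. By (10), $\|D\Sigma^{-1}\|_F\le\theta\eta$. Part (a) follows from the identity
$$F=(A^{-1}D\Sigma)(L\Sigma^{-1})^H+(\Sigma L^{-1})^H(D\Sigma^{-1})^H+(A^{-1}D\Sigma)(D\Sigma^{-1})^H .$$

For (b), let $Z=\tilde L^{-H}\operatorname{diag}(\tilde L_{jj})$, which is unit upper triangular. Then $FZ=A^{-1}\tilde L\operatorname{diag}(\tilde L_{jj})-Z$, so the $j$-th vector in the sum is $(FZ)_{j:N,j}$.

The eigenvalues of $\tilde A^{-1}A$ lie in $[1/2,3/2]$, so $\frac23A\preceq\tilde A\preceq2A$. Hence $\tilde L_{jj}^2\le2L_{jj}^2\le2\theta\lambda_j$ and $\|\tilde A_j^{-1}\|\le3\theta/(2\lambda_j)$. This gives $\|Z_{:,J}\|^2\le6\theta^2$ for each block, and $\|FZ\|_F^2\le6m\theta^2\cdot4\|E\|_F^2$. ∎

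**Definition 2.** *Column $j$ has $d_j=2(N-j)+1$ real parameters. Its amplification factor is*
$$\Gamma_j=\prod_{i>j}(\lambda_j/\lambda_i)^{2/d_j}\ \ge1 .$$

Thus $\Gamma_j$ compares $\lambda_j$ with a geometric mean of the remaining eigenvalues, while $\kappa^2$ compares the largest eigenvalue with the smallest.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $H$ be a RANDSVD matrix, $0<p<1$ and $K=(\ell/p)^C$. If*
$$u_j\Gamma_j\le\frac1{K\sqrt N}\quad\text{for all }j, \tag{11}$$
*then, with probability at least $1-p$,*
$$\frac1K\Big(\frac1N\sum_{j:\ \Gamma_j\ge K}u_j^2\Gamma_j^2\Big)^{1/2}\le\operatorname{err}_{\rm opt}\le K\Big(\frac1N\sum_{j}u_j^2\Gamma_j^2\Big)^{1/2}.$$

Some restriction on the left-hand sum is necessary, since $A=I$ has an exactly representable factor.

*Proof.* Here $x\lesssim y$ means $x\le(\ell/p)^{C'}y$, with an absolute constant $C'$ that does not depend on the exponent of $K$. That exponent is chosen last. We work on the event (9). The failure probabilities will add up to at most $10p$, and replacing $p$ by $p/10$ gives the statement.

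*Upper bound.* Fix $j$ and let $n=N-j+1$. We choose a target vector $y$ in one of two ways.

- If $n\le\ell$, put $k=j$, $\chi=1$ and $y=L_{j:N,j}$.
- If $n>\ell$, round the diagonal entry to $\tilde L_{jj}=(1+\tau)L_{jj}$ with $|\tau|\le u_j$. Put $k=j+1$, $\chi=0$ and $y=(1+\tau)L_{j+1:N,j}$.

All entries of $L_{k:N,j}$ have modulus at most
$$r=\sqrt{\theta\lambda_j\big(\ell+3\ln(N^2/p)\big)/n},$$
except with total probability $p$ over all columns. In the first case this follows from $\|L_{:,j}\|^2\le\theta\lambda_j$. In the second case $n\ge3$, and $L_{j+1:N,j}$ has a uniformly distributed direction. A given entry then carries more than a fraction $t$ of its squared norm with probability at most $e^{-t(n-2)}\le e^{-tn/3}$.

For $x$ supported on rows $k:N$ we have $\|A^{-1}x\|=\|P^{-1}x_{k:N}\|$, where
$$P=\big((A^{-2})_{k:N,k:N}\big)^{-1/2}.$$
The law of $P$ is unitarily invariant, and $\mu_i(P)\ge\lambda_{k+i-1}$ by interlacing. So the quantity $(\mu_1(P)^\chi/(\det P)^2)^{1/d}$ in (5) is at most $\Gamma_j/\lambda_j$ in the first case. In the second case it is at most
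$$\Gamma_j^{1+1/(2n-2)}/\lambda_j\le e\,\Gamma_j/\lambda_j,$$
because $\Gamma_j\le\kappa^2$ and $n-1\ge\ln\kappa$.

Let $h$ be the power of two in $[3u_jr,6u_jr)$. Apply Proposition 1 to $P$, conditionally on its eigenvalues, with $q=p/n^2$. These values of $q$ sum to at most $2p$, and $(4/q)^{1/d}\le4/p$. The proposition covers all targets at once, so the dependence between $y$ and $P$ does not matter. We obtain $y'\in h\mathbb Z^d$ such that, after padding with zeros,
$$\|A^{-1}(y'-y)\|\lesssim h\sqrt n\,\Gamma_j/\lambda_j\lesssim u_j\Gamma_j/\sigma_j. \tag{12}$$

Set $\tilde L_{k:N,j}=y'$. By (10)–(12), $\|y'-y\|\lesssim\sigma_j/(K\sqrt N)$. For a large enough exponent of $K$, this is smaller than both $r$ and $\sigma_j/\sqrt\theta$. The entries of $y'$ then have modulus at most $3r\le h/u_j$, so their real and imaginary parts lie in $\mathbb F_{b_j}$. The diagonal entry is positive, since $L_{jj}^2\ge1/\|A_j^{-1}\|\ge\lambda_j/\theta$. Thus $\tilde L$ is admissible.

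Column $j$ of $D=\tilde L-L$ is $y'-y$, plus $\tau L_{:,j}$ in the second case. Moreover, $\|A^{-1}L_{:,j}\|=\|L^{-H}e_j\|\le\sqrt\theta/\sigma_j$. With (12), this gives
$$\eta\lesssim\Big(\sum_ju_j^2\Gamma_j^2\Big)^{1/2}\le1/K.$$
For a large enough exponent of $K$, Proposition 4(a) yields $\|F\|_F\lesssim\eta$ and $\|F\|_F\le1/2$. Hence $\|E\|_F\lesssim\eta$, which is the upper bound.

*Lower bound.* Fix $j$ with $\Gamma_j\ge K$ and let $n=N-j+1$. Then $\lambda_j\ge K\lambda_N$, so $n>s$. Condition on eigenvalues $\mu_i$ of $S_j$ that satisfy (8) and the first inequality of (9). The $s$ largest of them are at least $\lambda_j/2$. The $s$ smallest are at most $2\theta\lambda_N\le\lambda_j/4$.

Let $v$ be the vector $e_1$ written in the eigenbasis of $S_j$. Let $\xi_+$ and $\xi_-$ be the sums of $|v_i|^2$ over these two groups of eigenvalues. For $a=S_je_1$,
$$a_1\ge\xi_+\lambda_j/2,\qquad\|a_\perp\|^2=\sum_i(\mu_i-a_1)^2|v_i|^2\ge\min(\xi_+,\xi_-)\lambda_j^2/64 .$$
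Each $\xi_\pm$ has the $\mathrm{Beta}(s,n-s)$ law, so
$$\mathbb P(\xi_\pm\le t)=\mathbb P\big(\mathrm{Bin}(n-1,t)\ge s\big)\le nt/s\le\ell t.$$
Take $t=p/\ell$ and $\beta=p\lambda_j/(24\ell)$. Then $\min(a_1,\|a_\perp\|)\ge3\beta$ with probability at least $1-2p$.

Now put
$$\Theta=\frac{24\ell\theta}{p},\qquad\rho_j=\frac{p\,u_j\Gamma_j}{48\ell\Theta^2}.$$
We have $\mu_i/\beta\le\Theta\lambda_{j+i-1}/\lambda_j$, and hence $(\det S_j)^2/\beta^{2n}\le(\Theta^2/\Gamma_j)^{d_j}$. If $K\ge48\ell\Theta^2/p$, then $\mu_n\le\beta\le\mu_1$ and
$$u_j\le\rho_j\le1/(12\Theta)\le\beta/(12\mu_1).$$
So Proposition 2 applies. Since $g\le2\ell$, its bound (6) is at most $p^{d_j}\le p$.

Call $j$ *exceptional* if some $x\in(\mathbb F_{b_j}+\mathrm i\mathbb F_{b_j})^n$ with $x_1>0$ has $\|x_1S_j^{-1}x-e_1\|\le\rho_j$. We have shown that the probability that (9) holds and $j$ is exceptional is at most $3p$. By Markov's inequality, outside a further event of probability $6p$, the exceptional indices carry at most half of $\sum_{\Gamma_j\ge K}\rho_j^2$. Proposition 4(b) then gives, for every admissible $\tilde L$,
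$$\|E\|_F^2\ge\min\Big\{\frac14,\ \frac1{48m\theta^2}\sum_{\Gamma_j\ge K}\rho_j^2\Big\}.$$
By (11), the second term is the smaller one. Since $u_j\Gamma_j\lesssim\rho_j$, the lower bound follows. ∎

**Corollary 1.** *Let the singular values be exponential, let all bitwidths be equal, and put $K=(\ln(N\kappa)/p)^C$. If $\kappa\ge\max(3,K)$ and $u\kappa^{2N/(2N-1)}\le1/(K\sqrt N)$, then (3) holds with probability at least $1-p$.*

*Proof.* With $n=N-j+1$,
$$\log_\kappa\Gamma_j=\frac{1}{N-1}\cdot\frac{2n(n-1)}{2n-1}.$$
So $\Gamma_1=\kappa^{2N/(2N-1)}$. The derivative of $2n(n-1)/(2n-1)$ lies in $(1,2]$ for $n\ge1$. Hence $\Gamma_j\le\Gamma_1$ for all $j$, and $\Gamma_1/\Gamma_j\le\lambda_1/\lambda_j\le2$ for $j\le s$. Since $s/N\ge1/\ell$, the claim follows from Theorem 1 after increasing $C$. ∎

## VI. Effect on the bitwidth of the LS detector

We now allow $T$ to be any $N\times N$ matrix and restrict only the information about $A$ from which it is computed. The singular values may be known in advance.

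Suppose one $T$ has error at most $\delta\le1/(2\sqrt N)$ for two Gram matrices $A_0$ and $A$. Then
$$\|A_0^{-1}A-I\|_F=\|(TA_0)^{-1}(TA-TA_0)\|_F\le4\delta\sqrt N. \tag{13}$$

**Theorem 2.** *Let $H$ be a RANDSVD matrix with $\kappa\ge3$, and let $0<p<1$. Suppose each of the $N^2$ real parameters of $A$ is quantized by a fixed nondecreasing map into $\{1,\dots,2^w\}$, and $T$ is any function of the results. Then, with probability at least $1-p$,*
$$\operatorname{err}(T)>\min\left\{\frac1{2\sqrt N},\ \frac{p^2\,2^{-w}\kappa^2}{C\,\ell^{9/2}}\right\}.$$

*Proof.* Denote the right-hand side by $\delta$. Since $\kappa^2>4$, the first $s$ indices and the last $s$ indices are disjoint. Let $\Omega$ be a Haar unitary matrix of order $s$, independent of $V$. Let $R(\alpha,\Omega)$ act on these $2s$ coordinates as
$$\begin{pmatrix}I\cos\alpha&-\Omega^H\sin\alpha\\ \Omega\sin\alpha&I\cos\alpha\end{pmatrix}$$
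and as the identity on the others. For each $\alpha$, the matrix $A(\alpha,\Omega)=VR\Lambda R^HV^H$ has the law of $A$. It is therefore enough to prove the bound for this matrix with
$$\alpha=p\,2^{-w}/(2\ell^2).$$

Let $k(\alpha)\in\mathbb Z^{N^2}$ be its quantized version. Each real parameter of the matrix is a constant plus a sinusoid of period $\pi$ in the angle. So each coordinate of $k$ has total variation at most $2^{w+1}$ over a period. By invariance of $V$, the law of $(k(\tau),k(\tau+\alpha))$ does not depend on $\tau$. Averaging over $\tau\in[0,\pi]$ gives
$$\mathbb E\|k(\alpha)-k(0)\|_1\le N^22^w\alpha\le ps^2/2 .$$
Hence $\|k(\alpha)-k(0)\|_1\le s^2$ with probability at least $1-p/2$. The vector $k(0)$ depends only on $V$. On this event, $T$ therefore belongs to a list that is determined by $V$ and has length at most
$$2^{s^2}\binom{N^2+s^2}{s^2}\le(4e\ell^2)^{s^2}.$$

Fix $V$ and a matrix $T$ from the list. Suppose it has error at most $\delta$ for both $\Omega$ and $\Omega'$. Put $Q=R(\alpha,\Omega)^HR(\alpha,\Omega')$. By (13), $\|\Lambda^{-1}Q\Lambda-Q\|_F\le4\delta\sqrt N$.

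The lower left $s\times s$ block of $Q$ is $(\Omega'-\Omega)\sin\alpha\cos\alpha$. In $\Lambda^{-1}Q\Lambda-Q$, its entries are multiplied by at least $\kappa^2/4-1\ge\kappa^2/8$. Thus
$$\|\Omega-\Omega'\|_F\le\zeta\sqrt s,\qquad\zeta=\frac{64\,\delta\sqrt\ell}{\kappa^2\alpha}.$$

A ball of radius $\zeta\sqrt s$ has Haar measure at most $(C\zeta)^{s^2}$. This is a standard estimate (see [16]), and it can be checked as follows. Write an $s\times s$ complex Gaussian matrix in polar form $G=\Omega P$. The factors are independent, and $\|P\|\le C\sqrt s$ with probability at least $1/2$. If also $\|\Omega-I\|_F\le\zeta\sqrt s$, then $\|G-G^H\|_F\le C\zeta s$. Since $G-G^H$ is a Gaussian vector of real dimension $s^2$, this has probability at most $(C\zeta)^{s^2}$.

The error is therefore at most $\delta$ with probability at most $p/2+(C\ell^2\zeta)^{s^2}$. This is at most $p$ when the constant in the theorem is large enough. ∎

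For exponential singular values and errors below $1/(2\sqrt N)$, Theorem 2 limits what can be gained over (4) by starting from the rounded $A$. One can gain at most the factor $\sqrt M$, logarithms, and the factor $2^{w-b}$ due to the sign and exponent bits.

The last bound allows any encoding of $A$. It is a volume comparison of the kind usual in quantization theory.

**Theorem 3.** *Let $H$ be a RANDSVD matrix with distinct singular values, and let $\delta\le1/(2\sqrt N)$. Suppose $T$ takes at most $2^{wN^2}$ values and $\operatorname{err}(T)\le\delta$ with probability at least $1/2$. Then*
$$w\ge\frac2{N^2}\sum_{k<i}\log_2\frac{\lambda_k-\lambda_i}{\delta\lambda_i}-6 .$$

*Proof.* Fix one value of $T$. Let $p_T>0$ be the measure of the set of $V$ for which its error is at most $\delta$, and let $A_0$ correspond to one such $V$. For $V$ in this set and $\delta\ge t_1\ge\dots\ge t_N\ge0$, consider
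$$A'=V\Lambda(I+\operatorname{diag}t)V^H.$$
By (13), $\|A_0^{-1}A\|\le3$ and $\|A_0^{-1}A'-I\|_F\le7\delta\sqrt N$. In the eigenbasis of $A_0$, the last inequality confines the $N^2$ real parameters of $A'$ to a set of volume at most
$$\omega_{N^2}(7\delta\sqrt N)^{N^2}\prod_i\lambda_i\prod_{k<i}\lambda_i^2 .$$

On the other hand, the eigenvalue gaps of $A'$ are at least those of $A$. By Weyl's integration formula [15], the matrices $A'$ fill a volume of at least
$$p_T\,\frac{\pi^{N(N-1)/2}}{\prod_{k<N}k!}\cdot\frac{\delta^N}{N!}\prod_i\lambda_i\prod_{k<i}(\lambda_k-\lambda_i)^2 .$$
Using $\omega_{N^2}\le(\sqrt{2\pi e}/N)^{N^2}$ and $\prod_{k\le N}k!\le N^{N^2/2}$, we obtain
$$p_T\le2^{5N^2}\prod_{k<i}\left(\frac{\delta\lambda_i}{\lambda_k-\lambda_i}\right)^2.$$
The numbers $p_T$ sum to at least $1/2$, which gives the claim. ∎

**Corollary 2.** *Let the singular values be exponential, $K=\ln^C(N\kappa)$, $\kappa\ge\max(3,K)$ and $\delta\le1/(K\sqrt N)$. Up to an additive $O(\ln\ln(N\kappa))$, the number of bits per real parameter required for error at most $\delta$ with probability at least $1/2$ is as follows.*

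| Stored object | Bits per real parameter |
|---|---|
| Entrywise rounded $A$, with any further processing | $2\log_2\kappa+\log_2\frac1\delta$ |
| Best Cholesky factor, equal bitwidths | $\frac{2N}{2N-1}\log_2\kappa+\log_2\frac1\delta$ |
| Best Cholesky factor, column bitwidths (average) | at most $\frac{2(N+1)}{3N}\log_2\kappa+\log_2\frac1\delta$ |
| Any fixed-length encoding of $A$ | at least $\frac{2(N+1)}{3N}\log_2\kappa+\frac{N-1}{N}\log_2\frac1\delta$ |

*Proof.* Take $p=1/4$. In the first row, the lower bound is Theorem 2. For the upper bound, round each parameter $x$ of $A$ with error at most $u\max(|x|,\lambda_1/\sqrt N)$. This takes $O(u^{-1}\ln N)$ levels and gives $\|A^{-1}\tilde A-I\|_F\le\sqrt{3N}\,u\kappa^2$. Choose $u\le\delta/(4\kappa^2)$ and $T=\tilde A^{-1}$.

The second row follows from Corollary 1 and the inclusions $\mathbb F_b\subset\mathbb F_{b+1}$. Signs and exponents cost little in the construction of Theorem 1. The steps $h$ do not depend on $V$, and each separately rounded diagonal entry is within a factor $2\sqrt\theta$ of $\sigma_j$.

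For the third row, apply Theorem 1 with
$$b_j=\lceil\log_2(K\Gamma_j/\delta)\rceil. \tag{14}$$
We have $\sum_jd_j=N^2$ and
$$\frac1{N^2}\sum_jd_j\log_2\Gamma_j=\frac2{N^2}\sum_{k<i}\log_2\frac{\lambda_k}{\lambda_i}=\frac{2(N+1)}{3N}\log_2\kappa .$$

The last row follows from Theorem 3 and the same sum. Replacing $\lambda_k-\lambda_i$ by $\lambda_k$ changes the bound only by a constant. Indeed, $1-\lambda_i/\lambda_k\ge3(i-k)/(4N)$ by concavity, and $\sum_{k<i}\ln\frac N{i-k}\le N^2$. ∎

## VII. Numerical examples

We have not optimized the powers of the logarithms and have not run simulations. Our constants are too large to predict errors at the half precision sizes of [1]. The following two examples are exact calculations. Let
$$L=\begin{pmatrix}1&0\\ \gamma&\tau\end{pmatrix},\qquad0<\tau\le1.$$
For any admissible factor, direct multiplication gives
$$E_{21}=\big(\gamma-\tilde L_{21}/\tilde L_{11}\big)\big/\tilde L_{22}^2. \tag{15}$$

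*The nearest factor can be far from the best.* Take half precision, $\gamma=1/3$ and $\tau=2^{-7}$, so that $\kappa\approx142$. Rounding $L$ to nearest replaces $\gamma$ by $1365/4096$. Then $E_{21}=4/3$, and the error exceeds $0.94$. Now take instead the first column $(513/512,\ 171/512)^T$, which is also representable. The error becomes $(1-(512/513)^2)\sqrt5/3<0.003$.

*The upper bound in (3) does not hold for every channel.* Take any precision and $\gamma=1+u/2$, which describes two users with almost equal channels when $\tau$ is small. By (2), the real part of $\tilde L_{21}/\tilde L_{11}$ cannot lie in $(1,1+u)$. If $\|E\|_F\le1/2$, then $\tilde L_{22}^2\le2\tau^2$, and (15) gives $|E_{21}|\ge u/(4\tau^2)$. Since $1/\tau\le\kappa\le4/\tau$, every admissible factor satisfies
$$\|E\|_F\ge\min\{1/2,\ u\kappa^2/64\}.$$

## VIII. Conclusion

For RANDSVD channels with exponential singular values, in the range of Corollary 2, the quadratic growth in the estimate of [1] is unavoidable once the Gram matrix is rounded. It is not forced by the format of the Cholesky factor. For large $N$, doubling the condition number costs about one bit per parameter of the best factor. With the allocation (14), which gives the most bits to the first columns, it costs about two thirds of a bit on average, and no encoding of the Gram matrix has a smaller slope.

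These results assume that the stored factor is applied exactly. It remains open whether a factor of this quality can be found at a cost close to that of the usual decomposition.
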